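\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{In Multiple Kernel-Based Online Federated Learning,\\
Extra Nodes Help Only When They Outnumber the Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online federated learning with multiple kernels, $K$ nodes maintain one global model over $T$ rounds and compete with the best function from a dictionary of $P$ kernels. Chae and Hong proposed to do this with messages whose size does not grow with $P$. We determine how far this is possible. If each node uploads $b$ bits per round, the minimax regret is
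\[
K\min\Big\{T,\ \sqrt{T\Big(1+\frac{P}{b\,(K+T)}\Big)}\Big\}
\]
up to logarithmic factors, for all $K\ge2$, $P$, $T$ and $b$. Thus about $P/(K+T)$ bits per round are necessary and sufficient for the centralized rate. Although the total bandwidth grows linearly with $K$, the regret per node does not improve until $K$ exceeds $T$. The lower bound allows an arbitrary server, an arbitrary global model, and unlimited memory and downlink. The matching protocol has no random-feature approximation error. It combines many kernels in each round, and we show that deploying one kernel per round can be polynomially worse.
\end{abstract}

\section{Introduction}

In online federated learning (OFL), a server trains a global model on data streams that stay at $K$ edge nodes. With a dictionary of $P$ kernels, the direct method exchanges $P$ models in every round. Chae and Hong \cite{ch} proposed MK-OFL, in which a node uploads one model and one kernel index. They stated an $O(\sqrt T)$ regret bound for arbitrary data, and their analysis depends on $P$ only through $\log P$. This raises the question of how large a dictionary a fixed message size can support.

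Further protocols appear in \cite{hc,gs,li}. The closest to our setting is that of Li, Wu, Xu and King \cite{li}. With $D$ random features per kernel, it uploads $O(D)$ numbers per node and round, and its regret against the kernel spaces is
\begin{equation}\label{eq:li}
\tilde O\big(K\sqrt{T(1+P/K)}+KT/\sqrt D\big).
\end{equation}
The lower bounds in \cite{li} concern limited computation at the nodes. Known communication lower bounds restrict the learner in other ways. They assume that data are summarized once and then forgotten \cite{shamir,adfs}, that nodes have little memory \cite{jia}, that a parameter must be estimated \cite{bgmnw}, or that messages pass through a worst-case compressor \cite{ylz}. The distributed experts protocols of \cite{jia,wz} select one expert in each round.

A global model, however, need not belong to the dictionary, and such improper learning can save communication \cite{bbfm,klmy}. In particular, the usual hard instances hide a good coordinate behind differences between the nodes. A general model may use those differences to recognize the node that a sample came from, and then predict well without finding the coordinate. Our contributions are as follows.
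\begin{itemize}
\item We prove the lower bound in the abstract for every protocol. The main new idea is to give each node a private offset and to \emph{echo} it, with the opposite sign, in the data of other nodes. The offsets are then useless for prediction, yet they prevent the nodes from profitably dividing the dictionary among themselves.
\item We give a protocol that matches the lower bound up to logarithmic factors. It replaces the ratio $P/K$ in \eqref{eq:li} by $P/(b(K+T))$ and removes the term $KT/\sqrt D$.
\item We show that a protocol which deploys one kernel per round has regret $\Omega(\min\{KT,P/b\})$. In particular, the regret of MK-OFL cannot depend only logarithmically on $P$.
\end{itemize}

Several tools are borrowed. The lower bound uses the Fisher information method of Barnes, Han and \"Ozg\"ur \cite{bho}, and the Hellinger argument of Bar-Yossef et al.\ \cite{bjks} for the $L_\infty$ problem. The protocol draws on defensive forecasting \cite{vovk}, coin betting over dyadic intervals \cite{op,jun}, fresh random features \cite{dai}, CountSketch \cite{ccf} and weight doubling \cite{clarkson}. We prove the forms that we need.

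\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and use $t,k,p$ for rounds, nodes and kernels. The letters $c,C$ denote positive absolute constants.

\subsection{Overview of kernels and random features}

Let $\kappa_1,\dots,\kappa_P$ be kernels on a set $\mathcal X$, with reproducing kernel Hilbert spaces $\Hc_1,\dots,\Hc_P$. We consider kernels with $\kappa_p(x,x)\le1$ and
\begin{equation}\label{eq:rf}
\kappa_p(x,x')=\E_{\phi\sim\mu_p}[\phi(x)\phi(x')],\qquad |\phi|\le\sqrt2,
\end{equation}
for a distribution $\mu_p$ over functions. Every continuous, normalized, shift-invariant kernel on $\mathbb R^d$ has this form \cite{rr}. For $f\in\Hc_1+\dots+\Hc_P$, let
\[
\|f\|=\inf\Big\{\sum_p\|f_p\|_{\Hc_p}: f=\sum_pf_p\Big\}.
\]
The unit ball of this norm contains the unit ball of every $\Hc_p$ and their convex combinations.

\subsection{Problem Formulation}

The server and the nodes share randomness. Round $t\in[T]$ of a \emph{$b$-bit protocol} has three steps.
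\begin{enumerate}
\item The server broadcasts a message. The broadcasts so far and the shared randomness determine a global model $\hat f_t:\mathcal X\to\mathbb R$.
\item Node $k$ receives $(x_{k,t},y_{k,t})$ and incurs the loss $\Lc(\hat f_t(x_{k,t}),y_{k,t})$.
\item Each node uploads $b$ bits, which may depend on everything it has seen.
\end{enumerate}
As in \cite{ch}, all nodes use the same model. Without this requirement, no communication is needed for the optimal worst-case regret \cite{patel,li}. The regret is
\[
\Rc_T(f)=\sum_{t=1}^T\sum_{k=1}^K\big[\Lc(\hat f_t(x_{k,t}),y_{k,t})-\Lc(f(x_{k,t}),y_{k,t})\big],
\qquad \Rc_T=\sup_{\|f\|\le1}\Rc_T(f).
\]
Our lower bounds allow broadcasts of any length. Our protocols broadcast at most $b$ bits per round.

\section{Methods}

We describe the hard instance first and then the protocol, which we call betting-based OFL (B-OFL).

\subsection{The Proposed Hard Instance}\label{sec:hard}

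Let $\mathcal X=(\mathbb R/2\pi\mathbb Z)^P$, and take
\begin{equation}\label{eq:dict}
\kappa_p(x,x')=\cos\big(x(p)-x'(p)\big),\qquad \Lc(z,y)=|z-y|,\qquad y\in\{-1,1\}.
\end{equation}
The functions $\sin x(p)$ and $\cos x(p)$ form an orthonormal basis of $\Hc_p$. Fix $\gamma\in(0,1]$ and two disjoint groups $\Ac,\Bc$ of $\lfloor K/2\rfloor$ nodes each. All draws below are independent.

{\em (i) Hidden parameters:} Draw a mask $a$ uniformly from $\mathcal X$, an index $p^\star$ uniformly from $[P]$, and an offset $u_k\sim\Nc(0,I_P)$ for each $k\in\Ac\cup\Bc$. Put $a'=a+\gamma e_{p^\star}$, where $e_p$ is the $p$th unit vector.

{\em (ii) Data in round $t$:} Draw $j_t\in\Bc$ and $i_t\in\Ac$ uniformly, and $\xi_t,\xi'_t\sim\Nc(0,3I_P)$. The two \emph{echoes} are $d_t=u_{j_t}+\xi_t$ and $d'_t=u_{i_t}+\xi'_t$. All nodes receive the same uniform label $y_t\in\{-1,1\}$. Their features, modulo $2\pi$, are
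\begin{equation}\label{eq:inst}
x_{k,t}=\begin{cases}y_t\,(a+u_k-d_t),&k\in\Ac,\\ y_t\,(-a'+u_k-d'_t),&k\in\Bc.\end{cases}
\end{equation}
If $K$ is odd, the remaining node receives the feature $0$.

\begin{remark}
Suppose that $a'=a$. A feature of node $i\in\Ac$ with an echo of $j\in\Bc$ then has the same law as an oppositely labeled feature of node $j$ with an echo of $i$. So no global model predicts the label, even if it knows all offsets. Moreover, a whole group shares each echo. The network therefore gets only two noisy observations of offsets per round, and the total precision of the offsets stays $O(K+T)$. With independent echoes it would be of order $KT$.
\end{remark}

\subsection{The Proposed B-OFL}\label{sec:alg}

By padding, assume that $T$ is a power of two. For $\delta\in(0,1)$ and an integer $\beta\ge1$, set
\[
\ell=\lceil\log_2(16KPT/\delta)\rceil,\quad N=2^\ell,\quad \Lambda=140\ell,\quad
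\Delta^2=4\Lambda\ell T+\frac{2\Lambda P}{\beta}\min\Big\{1,\frac TK\Big\}.
\]
Every uploaded number is truncated to $[-N^2,N^2]$ and rounded \emph{down} to a multiple of $N^{-2}$. Such a number, or an average of $K$ of them, takes $O(\ell)$ bits.

{\em Residuals.} Let $-\rho_{k,t}$ be a subgradient of $\Lc(\cdot,y_{k,t})$ at $\hat f_t(x_{k,t})$. For a set $S$ of rounds and a function $\phi$, define
\[
\nu_{k,S}(\phi)=\sum_{t\in S}\rho_{k,t}\phi(x_{k,t}),\qquad \nu_S=\frac1K\sum_k\nu_{k,S},\qquad \nu_t=\nu_{\{t\}}.
\]
The protocol aims to keep $\nu_{[T]}(f)$ small whenever $\|f\|\le1$.

{\em Copies.} The server keeps weighted copies of the kernels. Copy $s=(p,j)$, $j\ge0$, has kernel index $p(s)=p$ and weight $m_s=2^j/(2P)$. It is active from its birth round $o_s$ onward. The copies $(p,0)$ are born in round 1, and the total active weight never exceeds 1. Write $S^s=\{t\in S:t\ge o_s\}$, which is empty if $s$ is never born.

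{\em Blocks.} A block is an interval $J=\{(i-1)n+1,\dots,in\}\subseteq[T]$ whose length $n$ is a power of two. Its last round is $e(J)$. There are fewer than $2T$ blocks and at most $\ell$ lengths. The uploads about $J$ are spread evenly over the $|J|$ rounds starting at $e(J)$. We call $J$ \emph{delivered} from round $e(J)+|J|$ onward.

For a block $I$ and $t\in I$, the rounds of $I$ before $t$ have a partition $\Jc(I,t)$ into at most $2\ell$ delivered blocks, all shorter than $I$. To see this, translate $I$ to start at round 1. The delivered blocks of length $n$ cover the first $E_n=n\max\{0,\lfloor t/n\rfloor-1\}$ rounds. We have $E_1=t-1$ and $E_n-E_{2n}\in\{0,n,2n\}$. Use the blocks of length $n$ on $(E_{2n},E_n]$.

{\em (i) Local update:} For each block $J$, the nodes upload two sketches, built from fresh randomness.

The \emph{model sketch} has $M=144\Lambda\ell|J|$ independent entries. For entry $i$, the server draws a copy $s_i$ active in round $e(J)$, choosing $s$ with probability $m_s$. With the remaining probability the entry is zero. The server announces $p(s_i)$ and $o_{s_i}$ at the start of the round in which the entry is due. The shared randomness supplies $\phi_i\sim\mu_{p(s_i)}$, and node $k$ uploads $\nu_{k,J^{s_i}}(\phi_i)$. The server broadcasts the average $Y_i$ of these uploads. On delivery, everyone knows
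\[
\hat h_J=\frac1M\sum_{i=1}^MY_i\phi_i .
\]

The \emph{screening sketch} has $8\ell$ independent repetitions. Each uses a uniformly random map $\pi:[P]\to[\beta|J|]$, independent centered Gaussian processes $G_p$ with covariances $\kappa_p$, and signs $\epsilon_{k,p}$. The signs are all $+1$ if $K\le T$, and independent and uniform if $K>T$. For each $i\in[\beta|J|]$, node $k$ uploads
\[
z_{k,i}=\sum_{p:\pi(p)=i}\epsilon_{k,p}\,\nu_{k,J}(G_p).
\]
From the rounded uploads, the server computes $Z_p=\frac1K\sum_k\epsilon_{k,p}z_{k,\pi(p)}$. Block $J$ \emph{flags} kernel $p$ if the computed $|Z_p|$ exceeds $4\Delta$ in more than half of the repetitions.

{\em (ii) Global update:} Suppose that a block $J$ becomes delivered in round $t$ and flags $p$. Let $s=(p,j)$ be the newest copy of $p$. If $J$ starts in round $o_s$ or later, then $(p,j+1)$ is born in round $t$, unless this would raise the total weight above 1.

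Each block $I$ also has a bettor, whose wealth $W_{I,t}$ starts at $1/(2T)$. The global model is
\begin{equation}\label{eq:model}
\hat f_t=\sum_{I\ni t}W_{I,t}\,v_{I,t},\qquad
v_{I,t}=\mathrm{clip}_{[-1/4,\,1/4]}\Big(\frac1{16|I|}\sum_{J\in\Jc(I,t)}\hat h_J\Big).
\end{equation}
For each $I\ni t$, node $k$ uploads $\rho_{k,t}v_{I,t}(x_{k,t})$. The server broadcasts the average $r_{I,t}$, and $W_{I,t+1}=W_{I,t}(1+r_{I,t})$. The other wealths do not change.

In any round, at most one block of each length is being transmitted. Hence a node uploads $O(\ell^4+\beta\ell^3)$ bits, and the server broadcasts $O(\ell^4)$ bits. For $b\ge C_0\ell^4$, with $C_0$ an absolute constant, we can therefore take $\beta=\Theta(b/\ell^3)$.

\section{Regret Analysis}

The upper bounds use the following conditions. The instances in our lower bounds satisfy them.

{\bf Assumption 1.} {\it For every $y$, the loss $\Lc(\cdot,y)$ is nonnegative, convex and $1$-Lipschitz on $\mathbb R$, and $\Lc(0,y)\le1$.}

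{\bf Assumption 2.} {\it Every kernel satisfies $\kappa_p(x,x)\le1$ and \eqref{eq:rf}.}

{\bf Assumption 3.} {\it The data sequence is arbitrary, but it is fixed before the randomness of the protocol is drawn.}

\subsection{Main results}

Define
\[
V=\min\Big\{T,\ \sqrt{T\Big(1+\frac{P}{b(K+T)}\Big)}\Big\}.
\]

\begin{theorem}\label{thm:lb}
Let $K\ge2$ and $P,T,b\ge1$. For the kernels and loss in \eqref{eq:dict}, every $b$-bit protocol has $\E\Rc_T\ge cKV$ on some data sequence. This remains true if the comparator must lie in the unit ball of a single $\Hc_p$.
\end{theorem}

\begin{theorem}\label{thm:ub}
Under Assumptions 1--3, let $b\ge C_0\ell^4$. With probability at least $1-\delta$, B-OFL satisfies, for all $f\in\Hc_1+\dots+\Hc_P$,
\[
\Rc_T(f)\le K+CK\|f\|\Big(\ell^3\sqrt T+\ell^4\sqrt{\frac{PT}{b(K+T)}}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor}
For all $K\ge2$ and $P,T,b\ge1$, the minimax expected regret of $b$-bit protocols, in the worst case over Assumptions 1--3, lies between $cKV$ and $CKV\log^6(2KPT)$.
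\end{corollary}

For $2\le K\le T$, the regret per node is thus $\tilde\Theta(\min\{T,\sqrt{T+P/b}\})$, regardless of $K$. The model \eqref{eq:model} uses many kernels at once and may leave the unit ball. A routine reduction from set disjointness shows that this freedom is needed.

\begin{proposition}\label{prop}
In the setting of Theorem~\ref{thm:lb}, suppose that every $\hat f_t$ either belongs to a single $\Hc_p$ or satisfies $\|\hat f_t\|\le1$. Then $\E\Rc_T\ge c\min\{KT,P/b\}$ on some data sequence.
\end{proposition}

For $K=2$, $P=T$ and polylogarithmic $b$, such protocols have nearly linear regret, while B-OFL has regret $\tilde O(\sqrt T)$. Corollary~\ref{cor} and Proposition~\ref{prop} are proved in Appendix~\ref{app:rest}, which also treats MK-OFL with unrounded messages.

\subsection{Proof of Theorem 1}

We use the instance of Section~\ref{sec:hard} and fix a round $t$. Let $\tau$ be the transcript of all uploads before round $t$. For the analysis only, draw $i\in\Ac$ and $j\in\Bc$ uniformly and $\zeta_0,\zeta_1,\zeta_2\sim\Nc(0,I_P)$, independently of everything else. Let $\Dc$ consist of
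\begin{itemize}
\item all randomness of the protocol;
\item the labels, the indices $i_{t'},j_{t'}$ and the echoes of all rounds $t'<t$;
\item the indices $i,j$ and the vectors $u_i+\zeta_1$ and $u_j+\zeta_2$.
\end{itemize}
Then $\Dc$ is independent of $(a,p^\star)$. Each echo, and each of the last two vectors, is a Gaussian observation of a single offset. Given $\Dc$, the offsets are therefore independent Gaussians with covariances $I_P/\lambda_k$, where
\begin{equation}\label{eq:prec}
\sum_{k\in\Ac\cup\Bc}\lambda_k\le K+\tfrac23T+2\le2(K+T).
\end{equation}
For $v,v'\in\mathcal X$, let $Q_{v,v'}$ be the law of $\tau$ given $\Dc$ when \eqref{eq:inst} uses $(v,v')$ in place of $(a,a')$. Let $F_p(v)$ be the Fisher information of the family $Q_{v,v}$ with respect to $v(p)$.

\begin{lemma}\label{lem:fisher}
For every value of $\Dc$ and every $v$, we have $\sum_pF_p(v)\le3bT(K+T)$.
\end{lemma}

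\begin{lemma}\label{lem:tv}
$\E\,\TV(Q_{a,a},Q_{a,a'})\le\gamma\sqrt{3bT(K+T)/(2P)}$.
\end{lemma}

Let $\bar f_t$ be $\hat f_t$ clipped to $[-1,1]$, and let $\Gamma_t=\lfloor K/2\rfloor^{-1}\sum_{k\in\Ac\cup\Bc}\E[y_t\bar f_t(x_{k,t})]$.

\begin{lemma}\label{lem:gain}
$\Gamma_t\le\gamma\big(2\,\E\,\TV(Q_{a,a},Q_{a,a'})+\sqrt{2/P}\big)$.
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:lb}. Suppose that $P\ge10^4$, and choose
\[
\gamma^2=\min\Big\{1,\ \frac{10^{-5}P}{bT(K+T)}\Big\}.
\]
Lemmas~\ref{lem:tv} and~\ref{lem:gain} give $\Gamma_t\le\gamma/40$.

Consider the comparator $f^\star(x)=\pm\sin x(p^\star)$, with the sign of $\sin a(p^\star)-\sin a'(p^\star)$. The vectors $u_k-d_t$ and $u_k-d'_t$ in \eqref{eq:inst} have law $\Nc(0,5I_P)$ and are independent of $(a,p^\star)$. The analogue of $\Gamma_t$ for $f^\star$ therefore equals
\[
e^{-5/2}\,\E|\sin a(p^\star)-\sin a'(p^\star)|=e^{-5/2}\,\frac4\pi\sin\frac\gamma2\ge\frac\gamma{20}.
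\]
The loss of $\hat f_t$ is at least $1-y\bar f_t(x)$, and that of $f^\star$ equals $1-yf^\star(x)$. A node with feature $0$ contributes nonnegative expected regret. Hence
\[
\E\Rc_T(f^\star)\ge\Big\lfloor\frac K2\Big\rfloor\frac{T\gamma}{40}\ge cK\min\Big\{T,\sqrt{\frac{PT}{b(K+T)}}\Big\}.
\]

For any $P$, we can instead give all nodes the feature $0$ and a common uniform label. The better of the comparators $\pm\cos x(1)$ then yields expected regret at least $K\,\E|\sum_ty_t|\ge K\sqrt{T/2}$, by Khintchine's inequality. This is at least $cKV$ when $P<10^4$. Otherwise the larger of the two bounds is at least $cKV$. By averaging, some fixed data sequence attains the bound. \hfill$\blacksquare$

\begin{remark}
Theorem~\ref{thm:lb} also holds for a dictionary of Gaussian kernels. Replace $x(p)$ by $(\cos x(p),\sin x(p))$, and let $\kappa_p$ be the Gaussian kernel of unit bandwidth on this pair. The functions $z_1e^{-\|z\|^2/2}$ and $z_2e^{-\|z\|^2/2}$ have unit norm. Our comparators are thus multiplied by $e^{-1/2}$, and $e^{-1/2}/20>1/40$.
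\end{remark}

\subsection{Proof of Theorem 2}

Put $\langle\nu,\nu'\rangle_p=\E_{\phi\sim\mu_p}[\nu(\phi)\nu'(\phi)]$. By \eqref{eq:rf}, $\|\nu_S\|_p$ is the $\Hc_p$ norm of $\frac1K\sum_k\sum_{t\in S}\rho_{k,t}\kappa_p(x_{k,t},\cdot)$. Hence $\|\nu_S\|_p\le|S|$ and $|\nu_S(f)|\le\|f\|\max_p\|\nu_S\|_p$. Define
\[
\theta_S=(\nu_{S^s})_s,\qquad \langle\theta_S,\theta_{S'}\rangle=\sum_sm_s\langle\nu_{S^s},\nu_{(S')^s}\rangle_{p(s)},\qquad
h_S(x)=\sum_sm_s\,\E_{\phi\sim\mu_{p(s)}}[\nu_{S^s}(\phi)\phi(x)].
\]
Both $\theta_S$ and $h_S$ are additive over disjoint sets of rounds. We use three facts:
\begin{equation}\label{eq:facts}
|h_S(x)|\le\|\theta_S\|\le|S|,\qquad \sum_p\|\nu_S\|_p^2\le2P\|\theta_S\|^2,\qquad
\nu_t(h_S)=\langle\theta_S,\theta_{\{t\}}\rangle\ \text{ if }S\subseteq[t-1].
\end{equation}
The first follows from Cauchy--Schwarz, as the total weight is at most 1. The second keeps only the copies $(p,0)$. The third holds because every copy that contributes to $\theta_S$ is active in round $t$.

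\begin{lemma}\label{lem:wealth}
On every run, all wealths lie in $(0,T+1]$, and $\sum_t\nu_t(\hat f_t)\ge-1$.
\end{lemma}

\begin{lemma}\label{lem:sketch}
With probability at least $1-\delta$, every block $J$ with $\|\theta_J\|^2\le\Lambda|J|$ has the following properties.
\begin{itemize}
\item[(a)] $|\hat h_J(x)-h_J(x)|\le1/2$ at all $KT$ data points $x$.
\item[(b)] $J$ flags every $p$ with $\|\nu_J\|_p\ge20\Delta$, and no $p$ with $\|\nu_J\|_p\le\Delta$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:block}
On the event of Lemma~\ref{lem:sketch}, every block $I$ satisfies $\|\theta_I\|^2\le\Lambda|I|$.
\end{lemma}

\begin{lemma}\label{lem:kernel}
On the same event, $\|\nu_{[T]}\|_p\le61\ell^2\Delta$ for every $p$.
\end{lemma}

These lemmas are proved in Appendix~\ref{app:ub}. By convexity and Lemmas~\ref{lem:wealth} and~\ref{lem:kernel},
\[
\Rc_T(f)\le K\sum_t\nu_t(f-\hat f_t)\le K\big(61\ell^2\Delta\|f\|+1\big).
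\]
Substituting $\beta=\Theta(b/\ell^3)$ and using $\min\{1,T/K\}\le2T/(K+T)$ completes the proof. \hfill$\blacksquare$

\section{Conclusion}

We have determined the minimax regret of multiple kernel-based OFL, up to logarithmic factors, in the numbers of nodes, kernels, rounds and bits. Messages of $b$ bits support the centralized rate for about $b(K+T)$ kernels and no more. Protocols that deploy one kernel per round fall polynomially short of this limit when $K$ is small.

Our upper bound needs shared randomness and an oblivious data sequence, and its nodes store their past samples. We have not optimized its computation, constants or logarithmic factors. The hard instance is i.i.d.\ over time given its hidden parameters, but it is dependent across nodes within a round. We leave open the minimax regret for independent streams.

\appendices

\section{Proofs of Lemmas 1--3}\label{app:lb}

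{\bf Proof of Lemma~\ref{lem:fisher}:} The argument follows \cite{bho}. Condition on $\Dc$, and temporarily give each node its own parameter $v_k$. The data of node $k$ are then a function of $X_k=\pm v_k+u_k$, with the sign of its group. The $X_k$ are independent.

A transcript $\tau$ determines all broadcasts. It occurs exactly when each $X_k$ lies in the set $S_k(\tau)$ of inputs on which node $k$ answers these broadcasts as $\tau$ prescribes. With $\alpha_k(\tau)=\Pr[X_k\in S_k(\tau)]$, we get
\begin{equation}\label{eq:rect}
\Pr[\tau]=\prod_k\alpha_k(\tau),\qquad \sum_\tau\prod_k\alpha_k(\tau)=1\quad\text{for all }v_1,\dots,v_K.
\end{equation}
A node outside $\Ac\cup\Bc$ contributes a constant factor $0$ or $1$. Each $\alpha_k(\tau)$ is a smooth function of $v_k$ alone, and is either positive everywhere or identically zero. We discard transcripts of probability zero.

Let $w_k=\nabla_{v_k}\ln\alpha_k(\tau)$. Differentiating the sum in \eqref{eq:rect} with respect to $v_k(p)$ and $v_l(p)$ shows that $\E\langle w_k,w_l\rangle=0$ for $k\ne l$. At $v_1=\dots=v_K=v$, this gives
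\[
\sum_pF_p(v)=\E\Big\|\sum_kw_k\Big\|^2=\sum_k\E\|w_k\|^2 .
\]
Fix $\tau$. Let $Z$ be the standardized version of $u_k$, and let $\bar z=\E[Z\mid X_k\in S_k(\tau)]$. Then $w_k=\pm\sqrt{\lambda_k}\,\bar z$. By Jensen's inequality,
\[
e^{\|\bar z\|^2/2}=\E e^{\langle\bar z,Z\rangle}\ge\alpha_k(\tau)\,e^{\|\bar z\|^2},
\]
so $\|w_k\|^2\le2\lambda_k\ln(1/\alpha_k(\tau))$. By Jensen's inequality again,
\[
\E\ln\frac1{\alpha_k(\tau)}\le\ln\sum_\tau\prod_{l\ne k}\alpha_l(\tau)\le bT\ln2 .
\]
For the last step, group the transcripts by the message sequence of node $k$. There are at most $2^{bT}$ groups. Each sums to at most 1, by \eqref{eq:rect} for the protocol in which node $k$ always sends that sequence. Now \eqref{eq:prec} and $4\ln2<3$ give the claim. \hfill$\blacksquare$

{\bf Proof of Lemma~\ref{lem:tv}:} Let $H(Q,Q')=\sum_\tau(\sqrt{Q(\tau)}-\sqrt{Q'(\tau)})^2$, so that $\TV\le\sqrt H$. The derivative of the vector $\sqrt{Q_{v,v}}$ in $v(p)$ has squared norm $F_p(v)/4$. By Cauchy--Schwarz,
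\[
H(Q_{a,a},Q_{a',a'})\le\frac\gamma4\int_0^\gamma F_{p^\star}(a+se_{p^\star})\,ds .
\]
For each $s$, the point $a+se_{p^\star}$ is uniform on $\mathcal X$ and independent of $(p^\star,\Dc)$. By Lemma~\ref{lem:fisher}, the expectation of the right side is at most $3\gamma^2bT(K+T)/(4P)$.

Next we pass from shifting both groups to shifting one, as in \cite{bjks}. By \eqref{eq:rect}, we can write $\sqrt{Q_{v,v'}(\tau)}=A_v(\tau)B_{v'}(\tau)$ with nonnegative factors. Hence
\begin{align*}
H(Q_{a,a},Q_{a,a'})+H(Q_{a',a},Q_{a',a'})&=4-2\sum_\tau(A_a^2+A_{a'}^2)B_aB_{a'}\\
&\le4-4\sum_\tau A_aA_{a'}B_aB_{a'}=2H(Q_{a,a},Q_{a',a'}).
\end{align*}
Taking expectations and using Jensen's inequality finishes the proof. \hfill$\blacksquare$

{\bf Proof of Lemma~\ref{lem:gain}:} Let $g(x)=(\bar f_t(x)-\bar f_t(-x))/2$. This function is odd, is bounded by 1, and is independent of the draws of round $t$. For group $\Ac$, let $i$ be the node and $j$ the source of the echo. For group $\Bc$, exchange these roles. Averaging \eqref{eq:inst} over the label gives
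\[
\Gamma_t=\E\big[g(a+u_i-u_j+\xi)-g(a'+u_i-u_j+\xi)\big]
\]
with an independent $\xi\sim\Nc(0,3I_P)$. Take $\xi=\zeta_0+\zeta_1-\zeta_2$. Put $\psi(v)=\E_{\zeta_0}g(v+\zeta_0)$ and $U=a+(u_i+\zeta_1)-(u_j+\zeta_2)$. Then
\[
\Gamma_t=\E\big[\psi(U)-\psi(U+\gamma e_{p^\star})\big].
\]
Here $U$ is determined by $(a,\Dc)$, and $\psi$ by $(\tau,\Dc)$. The integrand is at most $2\,\TV(\Nc(0,1),\Nc(\gamma,1))\le\gamma$ in absolute value. Given $(a,p^\star,\Dc)$, the transcript has law $Q_{a,a'}$. Replacing this law by $Q_{a,a}$ changes the expectation by at most $2\gamma\,\E\,\TV(Q_{a,a},Q_{a,a'})$.

After the replacement, $p^\star$ is independent of $(\psi,U)$. For every $v$,
\[
\frac1P\sum_p\big[\psi(v)-\psi(v+\gamma e_p)\big]
=\E_{\zeta_0}\Big[g(v+\zeta_0)\,\frac1P\sum_p\big(1-e^{\gamma\zeta_0(p)-\gamma^2/2}\big)\Big].
\]
The $P$ summands on the right are independent and centered, with variance $e^{\gamma^2}-1\le2\gamma^2$. By Cauchy--Schwarz, the expression is at most $\gamma\sqrt{2/P}$. \hfill$\blacksquare$

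\section{Proofs of Lemmas 4--7}\label{app:ub}

{\bf Proof of Lemma~\ref{lem:wealth}:} Since $|r_{I,t}|\le1/4$, wealths stay positive. Their sum over all blocks starts below 1. Uploads are rounded down, so in round $t$ this sum changes by $\sum_{I\ni t}W_{I,t}r_{I,t}\le\nu_t(\hat f_t)$. This proves $\sum_t\nu_t(\hat f_t)\ge-1$. By convexity,
\begin{equation}\label{eq:conv}
\rho_{k,t}\hat f_t(x_{k,t})\le\Lc(0,y_{k,t})-\Lc(\hat f_t(x_{k,t}),y_{k,t})\le1 .
\end{equation}
So $\nu_t(\hat f_t)\le1$, and the sum of the wealths never exceeds $T+1$. \hfill$\blacksquare$

{\bf Proof of Lemma~\ref{lem:sketch}:} Fix $J$, and condition on the randomness of all blocks that end before round $e(J)$. This fixes the residuals and births up to round $e(J)$, and hence $\theta_J$ and $h_J$. The randomness of $J$ is still fresh. Assume that $\|\theta_J\|^2\le\Lambda|J|$.

(a) Fix a data point $x$, using Assumption 3. The terms $\nu_{J^{s_i}}(\phi_i)\phi_i(x)$ are i.i.d.\ with mean $h_J(x)$. They lie within $3|J|$ of this mean, and their variance is at most $2\|\theta_J\|^2\le2\Lambda|J|$. By Bernstein's inequality, their average deviates by more than $1/4$ with probability at most
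\[
2\exp\big(-M/(72\Lambda|J|)\big)=2e^{-2\ell}\le2N^{-2}.
\]
These uploads are never truncated, and rounding adds at most $\sqrt2N^{-2}\le1/4$.

(b) Fix $p$ and one repetition. Without rounding or truncation,
\[
Z_p=\nu_J(G_p)+\sum_{q\ne p:\,\pi(q)=\pi(p)}\ \frac1K\sum_k\epsilon_{k,p}\epsilon_{k,q}\,\nu_{k,J}(G_q).
\]
Given $\pi$ and the signs, the terms for different kernels are independent centered Gaussians. The first has variance $\|\nu_J\|_p^2$. We bound the second moment of the remaining sum in two cases.
\begin{itemize}
\item If $K\le T$, it is at most $\sum_q\|\nu_J\|_q^2/(\beta|J|)\le2\Lambda P/\beta$, by \eqref{eq:facts}.
\item If $K>T$, the signs remove the cross terms between nodes. Since $\|\nu_{k,J}\|_q\le|J|$, it is at most $P|J|^2/(K\beta|J|)\le PT/(K\beta)$.
\end{itemize}
In both cases it is at most $\Delta^2$.

If $\|\nu_J\|_p\le\Delta$, Chebyshev's inequality gives $\Pr[|Z_p|>3\Delta]\le2/9$. If $\|\nu_J\|_p\ge20\Delta$, the bound on the Gaussian density gives $\Pr[|Z_p|\le5\Delta]\le1/5$. Each upload has variance at most $PT^2\le N^2$. So the probability that any of the $K$ relevant uploads is truncated is at most $K/N^2<1/100$. Rounding changes $Z_p$ by less than $\Delta$. Thus a repetition errs with probability at most $1/4$. By Hoeffding's inequality, the vote errs with probability at most $e^{-\ell}\le1/N$.

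A union bound gives total failure probability at most $2T(2KT/N^2+P/N)\le\delta$. \hfill$\blacksquare$

{\bf Proof of Lemma~\ref{lem:block}:} We use induction on $n=|I|$. If $n\le\Lambda$, the claim follows from $\|\theta_I\|\le n$. Let $n>\Lambda$ and $\eta=1/(16n)$. For $t\in I$, put $g_t=\theta_{\{t\}}$ and $\sigma_t=\theta_{I\cap[t-1]}$.

By induction, Lemma~\ref{lem:sketch}(a) applies to every $J\in\Jc(I,t)$. So $\sum_{J\in\Jc(I,t)}\hat h_J$ is within $\ell$ of $h_{I\cap[t-1]}$ at all data points. Since $\eta(n+\ell)\le1/8$, the clipping in \eqref{eq:model} is inactive there. By \eqref{eq:facts},
\[
|r_{I,t}-\eta\langle\sigma_t,g_t\rangle|\le\eta\ell+N^{-2}\le2\eta\ell .
\]
Suppose that the claim fails, and let $t^\star\in I$ be the first round with $\|\sigma_{t^\star}+g_{t^\star}\|^2>\Lambda n$. The sums below run over $t\in I$ with $t\le t^\star$. For these rounds, $|r_{I,t}|\le\eta(\sqrt{\Lambda n}+2\ell)\le2\eta\sqrt{\Lambda n}$. Also,
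\[
\sum_t\langle\sigma_t,g_t\rangle=\frac12\Big(\|\sigma_{t^\star}+g_{t^\star}\|^2-\sum_t\|g_t\|^2\Big)\ge\frac{(\Lambda-1)n}2 .
\]
Since $\ln(1+r)\ge r-r^2$ for $|r|\le1/2$, we obtain
\[
\ln(2T\,W_{I,t^\star+1})\ge\eta n\Big(\frac{\Lambda-1}2-2\ell-4\eta n\Lambda\Big)=\frac{33\ell-1/2}{16}>2\ell .
\]
But Lemma~\ref{lem:wealth} gives $2T\,W_{I,t^\star+1}\le2T(T+1)\le e^{2\ell}$, a contradiction. \hfill$\blacksquare$

{\bf Proof of Lemma~\ref{lem:kernel}:} By Lemma~\ref{lem:block}, part (b) of Lemma~\ref{lem:sketch} applies to all blocks. We first show that the weight limit never prevents a birth. If a successor of copy $s$ is requested, then some block $J$ with $J^s=J$ has $\|\nu_J\|_{p(s)}>\Delta$. The total weight of such copies is therefore at most
\[
\Delta^{-2}\sum_J\|\theta_J\|^2\le\Lambda\ell T/\Delta^2\le1/4 .
\]
Their successors weigh at most $1/2$ in total, and the initial copies weigh $1/2$. So every request is granted.

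Fix $p$. Weights are at most 1, so $p$ has at most $\log_2(4P)\le\ell$ copies. Let $\{o,\dots,e\}$ be the rounds in which a given copy is the newest one of $p$. We partition $\{o,\dots,e-1\}$ into at most $3\ell$ blocks that are delivered by round $e$. Take the blocks of $\Jc([T],e)$ that lie inside this interval. At most one further block meets the interval, and its part from $o$ onward is a union of at most $\ell$ smaller blocks, which are also delivered.

All these blocks start in round $o$ or later. None of them flags $p$, since otherwise a successor would be born by round $e$. Hence
\[
\|\nu_{\{o,\dots,e\}}\|_p\le3\ell\cdot20\Delta+1\le61\ell\Delta .
\]
Summing over the copies of $p$ proves the lemma. \hfill$\blacksquare$

\section{Proofs of Corollary 1 and Proposition 1}\label{app:rest}

{\bf Proof of Corollary~\ref{cor}:} The lower bound is Theorem~\ref{thm:lb}. The zero model has regret at most $KT$, which covers the case $V=T$. Otherwise take $\delta=1/(2T)$. By \eqref{eq:conv} and Lemma~\ref{lem:wealth}, the total loss of B-OFL is always at most $K(T+1)$. The failure event thus adds $O(K)$ to the expected regret. This settles the case $b\ge C_0\ell^4$.

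For smaller $b$, let $L=\lceil C_0\ell^4/b\rceil$. Cut time into phases of $2L$ rounds, and predict $0$ in the first phase. Assign the later phases alternately to two independent instances of B-OFL. An instance treats each of its phases as one round, with $\nu_{k,\{t\}}$ averaged over the $2L$ samples of node $k$. Missing samples in the last phase get residual zero. During each idle phase, the instance uses the first half for uploads and the second half for the next broadcast. It therefore has $Lb$ bits in each direction.

The proof of Theorem~\ref{thm:ub} applies to these averages without change, with the same $\ell$. Each instance has $O(T/L)$ rounds, and $T/(K+T)$ is increasing in $T$. The expected regret is thus at most
\[
CLK\Big(1+\ell^3\sqrt{T/L}+\ell^4\sqrt{\frac{PT}{Lb(K+T)}}\Big)=O(\ell^6KV).
\]
\hfill$\blacksquare$

{\bf Proof of Proposition~\ref{prop}:} We use the following theorem \cite{razborov}. Suppose that two parties hold $A,B\subseteq[P]$ with $|A\cap B|\le1$. Any public-coin protocol that decides whether $A\cap B$ is empty, with error at most $1/3$, exchanges at least $c_1P$ bits, where $c_1>0$ is an absolute constant.

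Let $n=\min\{T,\lfloor c_1P/(3Kb)\rfloor\}$. If $n=0$, the claim follows from Theorem~\ref{thm:lb}. Otherwise, use common uniform labels. For $t\le n$, give the nodes of $\Ac$ the feature $\frac\pi2y_t\mathbf 1_A$, and those of $\Bc$ the feature $\frac\pi2y_t\mathbf 1_B$. All other features are $0$.

By hypothesis, the clipped model has the form $\sum_pq_t(p)h_{t,p}(x(p))$, with $|h_{t,p}|\le1$ and a probability vector $q_t$. Suppose that $A\cap B=\{p^\star\}$. For $t\le n$,
\[
\Gamma_t\le\E\sum_pq_t(p)\big(\mathbf 1_A(p)+\mathbf 1_B(p)\big)\le1+\E q_t(p^\star),
\]
while the comparator $\sin x(p^\star)$ attains the value 2. The expected regret is therefore at least $\lfloor K/2\rfloor\sum_{t\le n}(1-\E q_t(p^\star))$.

Assume that the expected regret is at most $\lfloor K/2\rfloor n/3$ on all data. The two parties simulate $n$ rounds by exchanging all uploads. With public coins they draw $t$ uniformly from $[n]$ and then $p\sim q_t$. This finds $p^\star$, if it exists, with probability at least $2/3$. Two more bits test whether $p\in A\cap B$. The total is $Kbn+2\le2Kbn<c_1P$ bits, a contradiction. \hfill$\blacksquare$

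\begin{remark}
On this instance, the model uploaded by a node of MK-OFL is determined by the labels, the broadcasts, and whether the selected kernel lies in the node's set. So MK-OFL with exact real messages can be simulated with $b=\lceil\log_2P\rceil+2$. For $K=2$ and $P=T^2$, its expected regret is then $\Omega(T)$. Hence the bound $O(\sqrt{T\log P})$ obtained by combining Lemmas 1--3 of \cite{ch} cannot hold for all data.
\end{remark}

\end{document}
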